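\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\df}{\Delta\tilde f}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Analytic Remainder Bounds\\
for Acoustic Ellipsoidal Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the exact bounds of Meng et al.\ on the linearization
remainder of the acoustic energy decay model. The decay factor is known and
positive, the source energy lies in a nonnegative interval, and the source
position lies in a ball of dimension at least two whose center is not a sensor.
First, we derive both bounds from a single two-sided inequality. The minimum
takes one derivative and the maximum takes one binomial series. The argument for
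the minimum is the same whether the sensor is outside, on or inside the ball.
Next, we recover the original formulas. The one for a sensor inside the ball is
always a lower bound, but an example shows that it need not be the minimum; our
formula is exact in that case too. Finally, given valid bounds on the remainder
and the noise, we verify the containment guarantee of the semidefinite
localization step by evaluating one quadratic form.
\end{abstract}

\noindent\textbf{Key words:} multiple-source localization; set-membership
estimation; acoustic energy measurements; linearization remainder.

\section{Introduction}

A network of acoustic sensors can locate several sources from the energy that
each sensor receives. In the usual model, a reading is a sum of inverse powers of
the distances to the sources (see \cite{LH,SH}). Under Gaussian noise, positions
and energies can be estimated by maximum likelihood, for instance with the EM
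algorithm (see \cite{MXX,SH}).

If only bounds on the noise are available, one looks instead for a set that is
certain to contain the unknown parameters. This set-membership approach goes back
to work such as \cite{BR,Sch}. Bounding ellipsoids were computed by semidefinite
programming (SDP) in \cite{Cal05,EC,SZSL}. For a nonlinear model, linearization
preserves the guarantee only if the remainder is bounded as well. Interval
mathematics was used for this purpose in \cite{SC}, and a reduction to the
boundary of the state ellipsoid was obtained for range and bearing measurements
in \cite{WSZP}. A recent method for range measurements avoids linearization
\cite{Cal26}, but it does not treat sums of energies from several sources.

The closest work is that of Meng et al.\ \cite{M}. Its central result
(Propositions 2 and 3 there) gives the extreme values of the remainder in closed
form when the energy lies in an interval and the position lies in a ball. These
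values are the input to an SDP that updates the bounding set (Proposition 4
there). The proof of the closed forms, which is the only one we know, first
locates the stationary points of the remainder. It then runs through a tree of
cases in the energy, the length $t$ of the displacement, and its direction cosine
$k$. A sensor inside the ball needs a second proof, in which the range of $t$ is
split at the singularity and a limit is taken from each side.

In this paper, we show that this case analysis can be avoided. The idea is to
hold fixed the component $tk$ of the displacement along the line from the sensor
to the center. The linear term of the remainder is then constant, and the other
term decreases as the transverse component grows. So the maximum lies on that
line and the minimum lies on the bounding sphere. Our contributions are the
following. First, we obtain the exact bounds for every positive radius, with one
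candidate for the maximum and two for the minimum, in place of four and five.
Next, we deduce the formulas of \cite{M} and correct the one for an interior
sensor, which can lie strictly below the minimum. Furthermore, we check the SDP
step directly, so that the passage from measurements to guaranteed sets is
self-contained. The restriction to the endpoints of the energy interval, the
stationary cosines $\hat k_1,\hat k_2$ below, and the SDP itself are taken from
\cite{M}. We do not treat the separate extension in \cite{M} to an unknown decay
factor. All numbering and comments refer to the arXiv version of \cite{M}.

Section \ref{s2} fixes the model and the assumptions. Section \ref{s3} states the
remainder bounds and Section \ref{s4} treats the SDP step. Section \ref{s5} gives
two examples and Section \ref{s6} concludes. The proofs are in the Appendix; the
main one is Appendix \ref{aA}.

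\section{Preliminaries}\label{s2}

\subsection{Measurement Model}

Let $d\ge2$. Source $n=1,\dots,N$ has unknown energy $s_n\ge0$ and position
$\rho_n\in\mathbb R^d$. Sensor $l=1,\dots,L$ has known gain $g_l>0$ and position
$r_l$, and it reads
\begin{equation}\label{model}
y_l=f_l(x)+\varepsilon_l,\qquad
f_l(x)=\sum_{n=1}^N\frac{g_ls_n}{\|\rho_n-r_l\|^\alpha},\qquad
D^\varepsilon_l\le\varepsilon_l\le U^\varepsilon_l .
\end{equation}
Here $\alpha>0$ is known, the noise bounds are finite, and
$x=[s_1,\rho_1^T,\dots,s_N,\rho_N^T]^T$. A fraction with zero denominator is read
as $+\infty$ if its numerator is positive, and as $0$ if its numerator is zero.

\subsection{Remainder Bounding Problem}

The first-order Taylor remainder of $f_l$ is the sum of the remainders of its $N$
terms. We therefore fix one source and one sensor and drop their indices. Let
\[
\E=\{(s,\rho):\ |s-\hat s|\le S,\ \|\rho-\hat\rho\|\le R\},
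\]
where
\begin{equation}\label{ass}
\hat s>0,\qquad 0\le S\le\hat s,\qquad R>0,\qquad \tau:=\|\hat\rho-r\|>0 .
\end{equation}
These conditions are also needed in \cite{M}, whose formulas divide by $\hat s$,
$R$ and $\tau$ and take fractional powers of $1-S/\hat s$. The remainder of
$gs\|\rho-r\|^{-\alpha}$ at $(\hat s,\hat\rho)$ is
\begin{equation}\label{rem}
\Delta f(s,\rho)=g\left(\frac{s}{\|\rho-r\|^\alpha}-\frac{s}{\tau^\alpha}
+\frac{\alpha\hat s\,(\hat\rho-r)^T(\rho-\hat\rho)}{\tau^{\alpha+2}}\right).
\end{equation}
The problem is to find its extreme values on $\E$. To state them, we use the
function of \cite{M},
\begin{equation}\label{tilde}
\df(k,\Delta s,t)=g\left(\frac{\hat s+\Delta s}{(t^2+\tau^2+2t\tau k)^{\alpha/2}}
-\frac{\hat s+\Delta s}{\tau^\alpha}+\frac{\alpha\hat s\,tk}{\tau^{\alpha+1}}\right).
\end{equation}
It equals $\Delta f(\hat s+\Delta s,\rho)$ when $\rho-\hat\rho$ has length $t$ and
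makes an angle of cosine $k$ with $\hat\rho-r$. Since $d\ge2$, every triple with
$|k|\le1$, $|\Delta s|\le S$ and $0\le t\le R$ comes from a point of $\E$. We call
such triples \emph{admissible}.

\section{Bounding the Remainder}\label{s3}

In this section, we give the exact range of $\Delta f$ and compare it with the
formulas of \cite{M}. Put
\begin{equation}\label{khat}
\hat k_1=\frac{\big((1-S/\hat s)^{2/(\alpha+2)}-1\big)\tau^2-R^2}{2R\tau},\qquad
\hat k_2=\frac{\big((1+S/\hat s)^{2/(\alpha+2)}-1\big)\tau^2-R^2}{2R\tau},
\end{equation}
and let $\bar k_j=\max\{-1,\min\{\hat k_j,1\}\}$ be the point of $[-1,1]$ nearest
to $\hat k_j$.

\begin{prop}\label{p1}
Let $d\ge2$ and $\alpha>0$, and assume \eqref{ass}.

(a) For every position of the sensor relative to the ball,
\begin{equation}\label{min}
\min_\E\Delta f=\min\big\{\df(\bar k_1,-S,R),\ \df(\bar k_2,S,R)\big\}.
\end{equation}

(b) If $R<\tau$, then
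\begin{equation}\label{max}
\max_\E\Delta f=\df(-1,S,R).
\end{equation}
If $R\ge\tau$, then $\Delta f$ is unbounded above on $\E$.
\end{prop}
\begin{proof}See Appendix \ref{aA}.\end{proof}

\begin{remark}
For fixed $\rho\ne r$, the function \eqref{rem} is affine in $s$, and for
$\rho=r$ it is nondecreasing in $s$. Thus its extreme values can be sought at
$s=\hat s\pm S$, whatever the set of positions. These points lie on the boundary
of the product set. This already gives the boundary reduction of
\cite[Proposition 1]{M} for an interval times an ellipsoid, with no study of
stationary points.
\end{remark}

The formulas in \cite{M} involve the additional lengths
\[
t_1^-=\tau\big(1-(1-S/\hat s)^{1/(\alpha+1)}\big),\qquad
t_2^-=\tau\big((1+S/\hat s)^{1/(\alpha+1)}-1\big),\qquad
t_j=\min\{t_j^-,R\}.
\]
They follow from Proposition \ref{p1} because adding further values of a function
to a list that contains its extremum changes nothing.

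\begin{prop}\label{p2}
Keep the assumptions of Proposition \ref{p1}.

(a) If $R<\tau$, then, as stated in \cite[Proposition 2]{M},
\begin{align}
\max_\E\Delta f&=\max\big\{\df(1,-S,R),\ \df(-1,S,R),\ \df(-1,-S,R),\ 0\big\},
\label{oldmax}\\
\min_\E\Delta f&=\min\big\{\df(-1,-S,t_1),\ \df(1,S,t_2),\notag\\
&\hspace{4em}\df(\max\{-1,\hat k_1\},-S,R),\ \df(\bar k_2,S,R),\ 0\big\}.
\label{oldmin}
\end{align}

(b) If $R>\tau$, let
\begin{equation}\label{M}
M=\min\big\{\df(-1,-S,t_1^-),\ \df(1,S,t_2^-),\ \df(\hat k_1,-S,R),\
\df(\hat k_2,S,R),\ 0\big\}.
\end{equation}
Then $M\le\min_\E\Delta f$, with equality if
\begin{equation}\label{cond}
R\le\tau\big(1+(1-S/\hat s)^{1/(\alpha+2)}\big).
\end{equation}
If each $\hat k_j$ in \eqref{M} is replaced by $\bar k_j$, equality holds for all
$R>\tau$.
\end{prop}
\begin{proof}See Appendix \ref{aB}.\end{proof}

\begin{remark}
Proposition 3 of \cite{M} asserts $M=\min_\E\Delta f$ for all $R>\tau$. (It is
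printed with a second factor $g$, which we omit since \eqref{tilde} already
contains it.) When \eqref{cond} fails, $\hat k_1<-1$ is not a cosine, and Section
\ref{s5} shows that the asserted equality can fail. Since $M$ is still a lower
bound, using it does not harm the containment guarantee.
\end{remark}

\section{The Ellipsoidal Localization Step}\label{s4}

In this section, we pass from remainder bounds to an updated bounding set.
Suppose that $|s_j-\hat s_j|\le S_j$ and $\rho_j\in\{\hat\rho_j+E_jw:\|w\|\le1\}$
for $j=1,\dots,N$, and that no $\hat\rho_j$ is a sensor position. Thus
$x=\hat x+\hat Eu$, where $\hat E=\diag(S_1,E_1,\dots,S_N,E_N)$ and $u$ consists
of $2N$ blocks of norm at most one. Let $J_l$ be the gradient of $f_l$ at
$\hat x$, written as a row. Suppose that
\begin{equation}\label{box}
D_l\le y_l-f_l(\hat x)-J_l\hat Eu\le U_l,\qquad l=1,\dots,L,
\end{equation}
where $D_l$ is finite and $U_l$ may be $+\infty$. When the energy intervals
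satisfy \eqref{ass}, such bounds are obtained by applying Proposition \ref{p1} to
a ball about $\hat\rho_j$ containing the $j$-th ellipsoid, summing over $j$, and
adding the noise bounds.

Let $\mathcal L^+=\{l:U_l<\infty\}$ and $\mathcal L^-=\{l:U_l=\infty\}$. We work
with vectors $\xi=[1,u^T,\delta^T]^T$, where
$\delta=(\delta_l)_{l\in\mathcal L^+}$. The matrix $\Psi$ has one row for each
$l\in\mathcal L^+$, namely
\[
\Big[\,f_l(\hat x)+\tfrac{U_l+D_l}2-y_l,\quad J_l\hat E,\quad
\tfrac{U_l-D_l}2\,e_l^T\,\Big],
\]
where $e_l^T\delta=\delta_l$. The columns of $\Psi_\perp$ form a basis of its null
space. For $l\in\mathcal L^-$, put
\[
\Psi_l^-=\begin{bmatrix}f_l(\hat x)+D_l-y_l&\frac12J_l\hat E&0\\
\frac12(J_l\hat E)^T&0&0\\0&0&0\end{bmatrix}.
\]
Let $K_1,\dots,K_m$ be the matrices that select from $\xi$ the $2N$ blocks of $u$
and the entries of $\delta$, and let $Q=\diag(1,0,\dots,0)$. For multipliers
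$\mu_i$ and $\nu_l$, define
\begin{equation}\label{Xi}
\Xi=Q+\sum_{i=1}^m\mu_i(K_i^TK_i-Q)+\sum_{l\in\mathcal L^-}\nu_l\Psi_l^- .
\end{equation}
Finally, let $\theta=Cx$ be the quantity to be updated, either $s_n$ or $\rho_n$,
and put $\Phi=[\,C\hat x-\hat\theta,\ C\hat E,\ 0\,]$. The SDP of
\cite[Proposition 4]{M}, in the variables $P=P^T$, $\hat\theta$, $\mu$ and $\nu$,
is
\begin{equation}\label{sdp}
\min\ \operatorname{trace}P\quad\text{subject to}\quad\mu\ge0,\quad\nu\ge0,\quad
\begin{bmatrix}-P&\Phi\Psi_\perp\\(\Phi\Psi_\perp)^T&-\Psi_\perp^T\Xi\Psi_\perp
\end{bmatrix}\preceq0 .
\end{equation}

\begin{prop}\label{p3}
Let $x=\hat x+\hat Eu$ be as above and satisfy \eqref{box}. Then every feasible
point of \eqref{sdp}, and in particular every optimal one, satisfies
\begin{equation}\label{contain}
(\theta-\hat\theta)(\theta-\hat\theta)^T\preceq P .
\end{equation}
Hence $|s_n-\hat\theta|\le\sqrt P$ if $\theta=s_n$, and
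$(\rho_n-\hat\theta)^TP^{-1}(\rho_n-\hat\theta)\le1$ if $\theta=\rho_n$ and
$P\succ0$. Moreover, the current interval or ellipsoid for $\theta$ is feasible.
\end{prop}
\begin{proof}See Appendix \ref{aC}.\end{proof}

\begin{remark}
The construction \eqref{sdp} follows the pattern of \cite{EC,SZSL}. The proof in
\cite{M} uses the S-procedure and then refers to \cite{SZSL}. Only the sufficient
direction of the standard matrix lemmas is needed, and Appendix \ref{aC} simply
carries it out on one vector. In writing $\Psi$ and $\Psi_l^-$, we have restored
a missing plus sign in \cite[Eq.~(33)]{M} and read the quantities $b$ there as
full side lengths of the boxes, since they are subsequently halved.
\end{remark}

\section{Examples}\label{s5}

Let $\alpha=2$, $g=\hat s=\tau=1$ and $S=3/4$. We make the following
observations.
\begin{itemize}
\item For $R=1/2$ the sensor is outside the ball. Here $\hat k_1=-3/4$ and
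$\hat k_2=(2\sqrt7-5)/4$. The two entries of \eqref{min} are $-1/2$ and
$\sqrt7-3$, and \eqref{max} equals $17/4$. The remainder therefore ranges from
$-1/2$ to $17/4$.
\item For $R=3$ the sensor is inside the ball and \eqref{cond} fails. Here
$\hat k_1=-19/12$ and $\bar k_1=\bar k_2=-1$, so \eqref{min} gives
$\min_\E\Delta f=-117/16$. On the other hand,
$M\le\df(\hat k_1,-S,R)=-37/4$. The gap can also be seen without Proposition
\ref{p1}: dropping the first term of \eqref{rem} gives
$\Delta f\ge-7/4-6=-31/4>M$ on $\E$.
\end{itemize}

\section{Conclusion}\label{s6}

We have given a short derivation of the exact remainder bounds for the acoustic
energy model with a known decay factor, over a nonnegative energy interval and a
ball not centered at a sensor. Fixing the axial component of the displacement
reduces each bound to a problem in one variable. This recovers the formulas of
\cite{M} for an exterior sensor, corrects the formula for an interior sensor, and
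also covers a sensor on the sphere. The argument uses the rotational symmetry of
the ball, and it does not give closed forms for a general ellipsoid.

\appendix

\section{Proof of Proposition \ref{p1}}\label{aA}

Put $e=(\hat\rho-r)/\tau$, $v=(\rho-\hat\rho)/\tau$, $z=e^Tv$,
$\lambda=s/\hat s$, $\sigma=S/\hat s$ and $\beta=R/\tau$. Then $\|e\|=1$, the set
$\E$ is given by $|\lambda-1|\le\sigma\le1$ and $\|v\|\le\beta$, and \eqref{rem}
reads
\[
\Delta f=\frac{g\hat s}{\tau^\alpha}\,h,\qquad
h=\lambda\big(\|e+v\|^{-\alpha}-1\big)+\alpha z .
\]
Since $\|e+v\|^2=1+2z+\|v\|^2$ and $z^2\le\|v\|^2\le\beta^2$, we have
\begin{equation}\label{key}
(1+z)^2\ \le\ \|e+v\|^2\ \le\ 1+2z+\beta^2 .
\end{equation}

(a) As $h$ is monotone in $\lambda$, we may take $\lambda=1\mp\sigma$. The right
half of \eqref{key} gives
\[
h\ \ge\ \varphi_\lambda(z):=\lambda\big((1+2z+\beta^2)^{-\alpha/2}-1\big)+\alpha z .
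\]
Equality holds on the sphere $\|v\|=\beta$, where $z$ takes every value in
$[-\beta,\beta]$ because $d\ge2$. On the half-line $1+2z+\beta^2>0$, which
contains $(-\beta,\beta)$, the derivative
\begin{equation}\label{der}
\varphi_\lambda'(z)=\alpha\big(1-\lambda(1+2z+\beta^2)^{-(\alpha+2)/2}\big)
\end{equation}
has the sign of $z-z_\lambda$, where
$z_\lambda=(\lambda^{2/(\alpha+2)}-1-\beta^2)/2$. So $\varphi_\lambda$ is least on
$[-\beta,\beta]$ at the point nearest to $z_\lambda$. Since
$z_{1-\sigma}=\beta\hat k_1$ and $z_{1+\sigma}=\beta\hat k_2$, these points are
$\beta\bar k_1$ and $\beta\bar k_2$. This is \eqref{min}.

(b) Let $\beta<1$. For $|w|<1$ we have
$(1-w)^{-\alpha}=1+\alpha w+\sum_{j\ge2}a_jw^j$, where
$a_j=\alpha(\alpha+1)\cdots(\alpha+j-1)/j!>0$. The left half of \eqref{key} gives
\[
h\ \le\ \lambda\big((1+z)^{-\alpha}-1\big)+\alpha z
\ =\ (1-\lambda)\alpha z+\lambda\sum_{j\ge2}a_j(-z)^j
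\ \le\ \sigma\alpha\beta+(1+\sigma)\sum_{j\ge2}a_j\beta^j .
\]
Both inequalities are equalities at $\lambda=1+\sigma$, $v=-\beta e$. This is
\eqref{max}. If $\beta\ge1$, take $\lambda=1$ and let $v\to-e$ within the ball;
then $h\to+\infty$. \hfill$\Box$

\section{Proof of Proposition \ref{p2}}\label{aB}

Note that $0=\df(0,0,0)$, that $0\le t_j^-\le\tau$, and that $\hat k_1<0$, whence
$\max\{-1,\hat k_1\}=\bar k_1$. So every entry of \eqref{oldmax}, of
\eqref{oldmin}, and of \eqref{M} with $\bar k_j$ in place of $\hat k_j$, is the
value of $\df$ at an admissible triple. Each list contains the extremal entries
found in Proposition \ref{p1}. This proves (a) and the last claim of (b).

Let $R>\tau$. Then $\hat k_1\le\hat k_2<0$, because
$(1+\sigma)^{2/(\alpha+2)}-1\le1<\beta^2$. The inequality $\hat k_1\ge-1$ says
that $(1-\sigma)^{2/(\alpha+2)}\ge(\beta-1)^2$, which is \eqref{cond}. So under
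\eqref{cond} we have $\hat k_j=\bar k_j$ and $M=\min_\E\Delta f$. In any case,
\eqref{der} shows that $z_\lambda$ minimizes $\varphi_\lambda$ on the whole
half-line $1+2z+\beta^2\ge0$. Replacing $\bar k_j$ by $\hat k_j$ therefore cannot
increase an entry, and $M\le\min_\E\Delta f$. \hfill$\Box$

\section{Proof of Proposition \ref{p3}}\label{aC}

By \eqref{box}, we can choose $\delta_l\in[-1,1]$ so that $\Psi\xi=0$, and we have
$\xi^T\Psi_l^-\xi\le0$ for $l\in\mathcal L^-$. Also $\xi^TQ\xi=1$ and
$\|K_i\xi\|\le1$, so \eqref{Xi} gives $\xi^T\Xi\xi\le1$. Write $\xi=\Psi_\perp w$.
For any vector $a$, put $\gamma=a^T\Phi\xi=a^T(\theta-\hat\theta)$. Evaluating the
matrix inequality in \eqref{sdp} at $[a^T,\gamma w^T]^T$ gives
\[
a^TPa\ \ge\ 2\gamma^2-\gamma^2\,\xi^T\Xi\xi\ \ge\ \gamma^2 .
\]
This is \eqref{contain}. If $P\succ0$, the choice $a=P^{-1}(\theta-\hat\theta)$
gives $\gamma\ge\gamma^2$, so $(\theta-\hat\theta)^TP^{-1}(\theta-\hat\theta)\le1$.

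For feasibility, let $G$ be the block $S_n$ or $E_n$ of $\hat E$ that belongs to
$\theta$, and let $K_i$ select the corresponding block of $u$. Take
$\hat\theta=C\hat x$, $P=GG^T$, $\mu_i=1$, and all other multipliers zero. Then
$\Phi=GK_i$ and $\Xi=K_i^TK_i$. The quadratic form in \eqref{sdp} at any
$[a^T,w^T]^T$ equals $-\|G^Ta-K_i\Psi_\perp w\|^2\le0$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{BR} D. P. Bertsekas and I. B. Rhodes. Recursive state estimation for a
set-membership description of uncertainty. \emph{IEEE Trans. Automatic Control},
16(2):117--128, 1971.

\bibitem{Cal05} G. Calafiore. Reliable localization using set-valued nonlinear
filters. \emph{IEEE Trans. Systems, Man, and Cybernetics, Part A},
35(2):189--197, 2005.

\bibitem{Cal26} G. C. Calafiore. Set-membership localization via range
measurements. arXiv:2603.04867, 2026.

\bibitem{EC} L. El Ghaoui and G. Calafiore. Robust filtering for discrete-time
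systems with bounded noise and parametric uncertainty. \emph{IEEE Trans.
Automatic Control}, 46(7):1084--1089, 2001.

\bibitem{LH} D. Li and Y. H. Hu. Energy-based collaborative source localization
using acoustic microsensor array. \emph{EURASIP J. Applied Signal Processing},
2003(4):321--337, 2003.

\bibitem{M} F. Meng, X. Shen, Z. Wang, H. Liu, J. Wang, Y. Zhu and P. K.
Varshney. Multiple-source ellipsoidal localization using acoustic energy
measurements. arXiv:1911.07180, 2019.

\bibitem{MXX} W. Meng, W. Xiao and L. Xie. An efficient EM algorithm for
energy-based multisource localization in wireless sensor networks. \emph{IEEE
Trans. Instrumentation and Measurement}, 60(3):1017--1027, 2011.

\bibitem{SC} E. Scholte and M. E. Campbell. A nonlinear set-membership filter for
on-line applications. \emph{Int. J. Robust and Nonlinear Control},
13(15):1337--1358, 2003.

\bibitem{Sch} F. C. Schweppe. Recursive state estimation: unknown but bounded
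errors and system inputs. \emph{IEEE Trans. Automatic Control}, 13(1):22--28,
1968.

\bibitem{SZSL} X. Shen, Y. Zhu, E. Song and Y. Luo. Minimizing Euclidian state
estimation error for linear uncertain dynamic systems based on multisensor and
multi-algorithm fusion. \emph{IEEE Trans. Information Theory},
57(10):7131--7146, 2011.

\bibitem{SH} X. Sheng and Y. H. Hu. Maximum likelihood multiple-source
localization using acoustic energy measurements with wireless sensor networks.
\emph{IEEE Trans. Signal Processing}, 53(1):44--53, 2005.

\bibitem{WSZP} Z. Wang, X. Shen, Y. Zhu and J. Pan. Monte Carlo set-membership
filtering for nonlinear dynamic systems. arXiv:1606.05046, 2016.
\end{thebibliography}

\end{document}
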